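\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Black-box communication for real-valued sources under squared error:
$\beta$-mixing suffices, exponential $\alpha$-mixing does not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Mitter and Sahai proved that a channel which carries a stationary,
finite-alphabet, $\psi$-mixing source within distortion $D$ also carries bits,
by use of random codes, at every rate below the rate-distortion function
$R^P_X(D)$. We find how far the mixing assumption can be weakened for
stationary real-valued sources under squared error, with $D>0$ and no moment
assumption. It is enough that the source be $\beta$-mixing. If its
$\alpha$-mixing coefficients are $O(2^{-\kappa\tau})$, rates below
$\min\{R^P_X(D),2\kappa\}$ are achievable. The main result is a heavy-tailed
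Markov source, built from Ramanujan graphs, which shows that $2\kappa$ cannot
be increased for any $\kappa>0$.
\end{abstract}

\section{Introduction}

In this paper, we determine how far the main theorem of \cite{PartII} extends
to weaker mixing criteria when the source is real-valued and the distortion is
squared error.

The theorem concerns a channel known only through one guarantee: it reproduces
a source $X$ within distortion $D$, with probability tending to one. The
conclusion is that random codes achieve every rate below $R^P_X(D)$, the
rate-distortion function for the probability of excess distortion. For finite
alphabets, this was proved for i.i.d.\ sources in \cite{ASM,PartI} and for
$\psi$-mixing sources in \cite{PartII}. The last paper discusses the weaker
$\phi$- and $\alpha$-mixing criteria and warns that its proof does not cover
every notion of mixing. It asks for extensions to general ergodic sources and
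to continuous alphabets, and expects that some assumptions will be needed.

We prove the following for stationary, ergodic, real-valued sources in
discrete time, under squared error with $D>0$.
\begin{itemize}
\item The conclusion holds if $X$ is $\beta$-mixing, however slowly. This
includes all $\psi$- and $\phi$-mixing sources. It also holds without mixing
if $E\log(1+|X_1|)<\infty$.
\item If $\alpha(\tau)=O(2^{-\kappa\tau})$, rates below
$\min\{R^P_X(D),2\kappa\}$ are achievable. In particular, the full conclusion
holds under super-exponential $\alpha$-mixing.
\item For every $\kappa>0$, there are Markov sources with
$\alpha(\tau)=O(2^{-\kappa\tau})$ and with $R^P_X(D)$ finite but arbitrarily
large, which are carried by channels of capacity arbitrarily close to
$2\kappa$. They can be made to satisfy any one moment condition of smaller
order than the logarithmic one.
\end{itemize}
Thus the rate guaranteed by a mixing exponent $\kappa$ and a rate-distortion
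function of at least $R$ is exactly $\min\{R,2\kappa\}$.

The closest earlier positive results are Kieffer's converse theorems for
ergodic sources \cite{Kieffer1,Kieffer2}, which assume an integrability or
finite-entropy condition. The statement about logarithmic moments is in
essence a consequence of that work, and we include it for comparison.
Continuous alphabets are treated for i.i.d.\ sources in \cite{ASM}. On the
negative side, Vembu, Verd\'u and Steinberg \cite{VVS} showed that
source-channel separation can fail for general sources, and Pitskel'
\cite{Pitskel} showed that equipartition can fail for ergodic processes with
countably many states. The contributions here are the positive results without
integrability, a counterexample which mixes exponentially fast, and the
matching constant $2\kappa$.

\section{Paper outline}

Sections \ref{Not} and \ref{Mix} fix the notation and the mixing conditions,
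and Section~\ref{Idea} explains the plan. Section~\ref{Chan} reduces channel
coding to a strong converse for source coding. The main lemma, where $2\kappa$
first appears, is in Section~\ref{Main}. Section~\ref{Lossy} passes from
lossless to lossy coding, and Section~\ref{Pos} proves the positive theorem.
The example is built in Section~\ref{Con} and used in Section~\ref{Neg}.
Applications, discussion and open questions follow in Sections
\ref{App}--\ref{Fut}. Three lemmas with routine proofs are proved in
Appendix~\ref{Appx}.

\section{Notation and definitions}\label{Not}

Logarithms are to base $2$, and ``w.h.p.'' means with probability tending to
$1$ as the block-length $n$ tends to infinity. A source is a stationary
sequence $X=(X_t)$ of real random variables, which may be taken to be
two-sided. Write $X_a^b=(X_a,\ldots,X_b)$ and $X^n=X_1^n$. Functions of one
letter act on sequences letter by letter. Throughout, $D>0$.

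A set $\mathbb B\subset\mathbb R^n$ \emph{covers} $x$ if $\|x-y\|_2^2\le nD$
for some $y\in\mathbb B$. A rate $R$ source code is a sequence of sets
$\mathbb B_n\subset\mathbb R^n$ with $|\mathbb B_n|\le2^{nR}$. As in
\cite{PartII}, $R^P_X(D)$ is the infimum of the rates of codes with
$\Pr(\mathbb B_n\text{ covers }X^n)\to1$. The \emph{strong converse rate}
$R^S_X(D)$ is the infimum of the rates of codes with
$\limsup_n\Pr(\mathbb B_n\text{ covers }X^n)>0$. An empty infimum is $\infty$.

For fixed $r>1$, a Euclidean ball of radius $r$ in $\mathbb R^n$ can be covered
by $2^{o(n)}r^n$ unit balls \cite{Rogers}. Hence
\begin{equation}\label{cont}
R^P_X(D)\le R^P_X(D')+\tfrac12\log(D'/D)\qquad(D'>D).
\end{equation}

A channel is a sequence $c=\langle c^n\rangle$ of Markov kernels from
$\mathbb R^n$ to $\mathbb R^n$. A set $\mathbb A$ of channels \emph{directly
communicates} $X$ within distortion $D$ if, for some $\omega_n\to0$ and every
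$c\in\mathbb A$, the output $Y^n$ on input $X^n$ satisfies
\[
\Pr(\|X^n-Y^n\|_2^2>nD)\le\omega_n .
\]
A rate $R$ channel code has $2^{\lfloor nR\rfloor}$ messages, and its encoder
and decoder may share randomness. The rate is \emph{reliably achievable} over
$\mathbb A$ if some such code has error probability tending to $0$ as
$n\to\infty$, uniformly over messages and over $c\in\mathbb A$. The capacity is
the supremum of these rates. A code is \emph{source-distributed} if, for a
uniform message, the channel input has the law of $X^n$. In
\cite{PartI,PartII}, this property keeps the consumption of channel resources
unchanged.

For integers $L>M\ge0$, define
\[
[x]_L=\max\{-L,\min\{x,L\}\},\qquad
\Lambda_M(x)=\begin{cases}\lfloor x\rfloor&\text{if }|\lfloor x\rfloor|>M,\\
0&\text{otherwise.}\end{cases}
\]
A letter with $|\lfloor x\rfloor|>M$ is called \emph{large}. Note that
$\Lambda_M([x]_L)=[\Lambda_M(x)]_L$.

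Let $W$ be an ergodic, integer-valued source. Let $h(W)$ be the supremum over
$L$ of the entropy rates of the finite-alphabet sources $[W]_L$. These rates
are non-decreasing in $L$, and $h(W)$ is the Kolmogorov--Sinai entropy. It may
be finite when $H(W_1)=\infty$. Let $\bar H(W)$ be the infimum of those $R$ for
which $W^n$ lies w.h.p.\ in a fixed set of at most $2^{nR}$ words. We call $W$
\emph{regular} if $\bar H(W)\le h(W)$. For a word $w$ of length $r$, put
$\imath(w)=-\log\Pr(W^r=w)$. Passing to a subword does not increase $\imath$.

For a finite-alphabet ergodic source $V$, the Shannon--McMillan theorem gives
two facts. First, $V$ is regular. Second, sets of at most $2^{nR}$ words with
$R<h(V)$ have probability tending to $0$. Since $W$ is determined by $[W]_M$
and $\Lambda_M(W)$, the first fact gives
\begin{equation}\label{split}
\bar H(W)\le h(W)+\bar H(\Lambda_M(W)).
\end{equation}

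Finally, for $0<z<1$, the number of $e\in\mathbb Z^n$ with
$\|e\|_1\le\gamma n$ is at most $z^{-\gamma n}\big(\frac{1+z}{1-z}\big)^n$.
Write the infimum of this bound over $z$ as $2^{n\sigma(\gamma)}$. Then
$\sigma(\gamma)$ is finite and tends to $0$ as $\gamma\to0$. The same quantity
bounds the number of subsets of $\{1,\ldots,n\}$ of size at most $\gamma n$.

\section{Mixing conditions used in this paper}\label{Mix}

\subsection{Definitions}

Call $(X_t)_{t\le0}$ the past and $(X_t)_{t>\tau}$ the future. Then:
\begin{itemize}
\item $\alpha(\tau)$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over past
events $E$ and future events $F$;
\item $\beta(\tau)$ is the total variation distance between the joint law of
past and future and the product of their laws;
\item $\rho(\tau)$ is the supremum of the correlations between
square-integrable functions of the past and of the future.
\end{itemize}
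The source is $\alpha$-, $\beta$- or $\rho$-mixing if the corresponding
coefficient tends to $0$. One has $2\alpha\le\beta\le\phi\le\psi/2$ and
$4\alpha\le\rho$, and $\alpha$-mixing implies ergodicity \cite{Bradley}.
Applying a function to each letter does not increase any coefficient.

\subsection{Properties of integer-valued sources}

Let $P(\,\cdot\mid\mathrm{past})$ denote conditional probability given
$(W_t)_{t\le0}$. The next two lemmas are proved in Appendix~\ref{Appx}.

\begin{lemma}\label{cond}
Let $W$ be an ergodic, integer-valued source, and let $h(W)<r<\infty$. Almost
surely, for all large $n$,
\[
P\big(W_1^{\,n+\lceil\sqrt n\rceil}\mid\mathrm{past}\big)\ge2^{-rn}.
\]
\end{lemma}

\begin{lemma}\label{easy}
An ergodic, integer-valued source $W$ is regular if it is $\beta$-mixing, or if
$E\log(1+|W_1|)<\infty$.
\end{lemma}

\subsection{Intuition on the factor two}

Given the past, a source of entropy $h$ has about $2^{h\tau}$ likely
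continuations of length $\tau$. An average of that many random signs has size
$2^{-h\tau/2}$. So correlations cannot decay faster than this if, without
knowledge of the past, the letter at time $\tau$ is spread over far more
values. The same square root appears in the Alon--Boppana bound for regular
graphs \cite{Nilli}, which Ramanujan graphs attain.

\section{Idea of the proof}\label{Idea}

Random coding achieves $R^S_X(D)$ for every source, and $R^S_X(D)=R^P_X(D)$ for
bounded ergodic sources. Any gap must therefore come from the large letters. A
reproduction within finite distortion nearly determines these letters, so the
question is whether the integer-valued source $\Lambda_M(X)$ is regular. The
main lemma shows that it is, as long as its entropy is below $2\kappa$.

In the example, a hidden infinite string of bits performs a random walk on a
tower of Ramanujan graphs. The walk uses about $2\kappa$ random bits per unit
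time and loses correlation at exponent $\kappa$. Each step is a permutation, so
the initial string is never erased. Rare large letters display pieces of the
string. At some block-lengths these pieces supply $R$ new bits per letter. At
others they are determined by the walk and a short prefix of the initial
string, and there the channel can be narrow.

\section{A channel-coding lemma}\label{Chan}

The following is the random-coding argument of \cite{ASM,PartI}, with the
typical set replaced by a greedily chosen set.

\begin{lemma}\label{coding}
If $\mathbb A$ directly communicates $X$ within distortion $D$, then rates
$R<R^S_X(D)$ are reliably achievable over $\mathbb A$ by source-distributed
codes.
\end{lemma}

\begin{proof}
Take $R<R'<R^S_X(D)$, and let $B(y)$ be the closed ball of radius $\sqrt{nD}$
about $y$. Start with $\mathbb T_n=\mathbb R^n$. While some $y$ has
$\Pr(X^n\in\mathbb T_n\cap B(y))>2^{-nR'}$, remove $B(y)$ from $\mathbb T_n$.
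At most $2^{nR'}$ balls are removed. Their centres form a rate $R'$ source
code, so $\Pr(X^n\notin\mathbb T_n)\to0$.

Draw the codewords independently from the law of $X^n$. On receiving $Y^n$,
decode to the unique message whose codeword is in $\mathbb T_n\cap B(Y^n)$, if
there is one. The transmitted codeword has the law of $X^n$, and the others are
independent of $Y^n$. For every message and channel, the error probability is
at most $\omega_n+\Pr(X^n\notin\mathbb T_n)+2^{n(R-R')}$, which tends to $0$.
\end{proof}

\section{The main lemma: entropy below $2\kappa$ forces regularity}\label{Main}

\begin{lemma}\label{main}
Let $W$ be an integer-valued source with $\alpha(\tau)=O(2^{-\kappa\tau})$ for
some $\kappa>0$. If $h(W)<2\kappa$, then $W$ is regular.
\end{lemma}

\begin{proof}
Fix $r$ with $h(W)<r<2\kappa$.

\emph{Step 1.} We show that almost surely, for all large $n$,
\begin{equation}\label{short}
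\imath\big(W_{n+1}^{\,n+\lceil\sqrt n\rceil}\big)\le rn+1 .
\end{equation}
Denote this block by $B_n$, its law by $\mu$, and its conditional law given the
past by $\tilde\mu$. For any function $s$ from words to $\{-1,1\}$,
\[
E\Big|\sum_w s(w)\big(\tilde\mu(w)-\mu(w)\big)\Big|\le4\alpha(n).
\]
Indeed, the left side is the covariance of $s(B_n)$ with the sign of the sum,
which is a $\{-1,1\}$-valued function of the past. Average over independent
fair signs $s(w)$, and use Khintchine's inequality
$E_s|\sum_ws(w)x_w|\ge\|x\|_2/\sqrt3$. This device, taken from Bradley
\cite{Bradley83}, gives
\[
E\|\tilde\mu-\mu\|_2\le7\alpha(n).
\]

Let $\mathbb S_n$ be the random set of words with $\tilde\mu(w)\ge2^{-rn}$ and
$\mu(w)<2^{-rn-1}$. It has at most $2^{rn}$ elements, and
$\tilde\mu\le2(\tilde\mu-\mu)$ on it. By the Cauchy--Schwarz inequality,
\[
\Pr(B_n\in\mathbb S_n)=E\,\tilde\mu(\mathbb S_n)\le14\cdot2^{rn/2}\alpha(n).
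\]
This is summable because $r<2\kappa$. So, almost surely,
$B_n\notin\mathbb S_n$ for all large $n$. By Lemma~\ref{cond}, also
$\tilde\mu(B_n)\ge2^{-rn}$ for all large $n$. Together these give
(\ref{short}).

\emph{Step 2.} Fix an integer $A\ge2r+1$. Call an interval of length $2^j$
\emph{heavy} if the word which $W$ places on it has $\imath>A4^j$, and let
$q_j$ be the probability of this. We show that
\begin{equation}\label{sum}
\sum_j2^jq_j<\infty .
\end{equation}
For each $j\ge1$, list the $2^{j-1}$ intervals $(n,n+2^j]$ with
$n=4^j+i2^{j+1}$ and $0\le i<2^{j-1}$. Here $2^j\le\sqrt n$ and
$rn+1\le A4^j$. By (\ref{short}), almost surely only finitely many listed
intervals are heavy.

At least $2^j$ sites separate a listed interval of length $2^j$ from the next
listed interval. Apply the definition of $\alpha$ once for each interval. The
probability that no listed interval with $J\le j\le J'$ is heavy is then at
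most
\[
\prod_{j=J}^{J'}(1-q_j)^{2^{j-1}}+\sum_{j\ge J}2^{j-1}\alpha(2^j).
\]
For large $J$, this probability exceeds $1/2$ for every $J'$, and the last sum
is below $1/4$. The product therefore stays above $1/4$, which proves
(\ref{sum}).

\emph{Step 3.} Fix $\delta>0$ and choose $J$ with
$\sum_{j\ge J}2^jq_j<\delta$. The dyadic intervals of level $j$ are the
intervals $(i2^j,(i+1)2^j]$. Let $N_j$ count the heavy ones which meet $[1,n]$.
We claim that, w.h.p.,
\begin{equation}\label{cost}
\sum_{j\ge J}4^jN_j\le2\delta n .
\end{equation}
Take any $J'>J$. For fixed $j$, the indicators of heaviness form a stationary
sequence whose covariances tend to $0$, so $N_j/n\to2^{-j}q_j$ in probability.
Thus the levels from $J$ to $J'$ contribute less than $\delta n$ w.h.p. The
levels with $J'<j\le\log n$ contribute at most $2n\sum_{j>J'}2^jq_j$ in
expectation. Each level with $2^j>n$ has only one interval meeting $[1,n]$, so
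by (\ref{sum}) these levels contribute nothing w.h.p. By Markov's inequality,
the upper limit of the probability that (\ref{cost}) fails is at most
$2\delta^{-1}\sum_{j>J'}2^jq_j$. Letting $J'\to\infty$ proves the claim.

\emph{Step 4.} Only finitely many letters have $\imath\le A4^J$. Choose $M$ so
that none of them is large and $\Pr(|W_1|>M)<\delta$. Then every interval of
level $J$ which contains a large letter is heavy. Suppose that (\ref{cost})
holds and that $W^n$ has at most $\delta n$ large letters. Both are true w.h.p.

Describe $\Lambda_M(W^n)$ as follows. First give the positions of the large
letters, using at most $n\sigma(\delta)+1$ bits. Go through these positions in
order, skipping any which lie in an interval already described. At position
$t$, let $j>J$ be the least level at which the dyadic interval containing $t$
is not heavy; it exists by (\ref{cost}). Give $j$ in unary. Then give the word
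on this interval, which is one of at most $2^{A4^j}$ words. This takes at most
$(A+1)4^j$ bits.

Charge these bits to the heavy interval of level $j-1$ containing $t$. No
interval is charged twice. By (\ref{cost}), the whole description has length at
most $n\sigma(\delta)+1+8(A+1)\delta n$. Counting descriptions gives
\[
\bar H(\Lambda_M(W))\le\sigma(\delta)+8(A+1)\delta .
\]
Since $A$ does not depend on $\delta$, the lemma follows from (\ref{split}).
\end{proof}

\section{$R^P_X(D)\le R^S_X(D)$ if the large letters are regular}\label{Lossy}

In this section $X$ is ergodic. For $M\ge1$, put
\[
p_M=\Pr(|\lfloor X_1\rfloor|>M)+1/M,\qquad
\delta_M=2\sigma\big(p_M+\sqrt{p_MD}\big).
\]
Then $\delta_M\to0$ as $M\to\infty$. Call $x\in\mathbb R^n$ \emph{sparse} if it
has at most $p_Mn$ large letters. By the ergodic theorem, $X^n$ is sparse
w.h.p.

\begin{lemma}\label{large}
For each $y\in\mathbb R^n$, $\Lambda_M(x)$ takes at most $2^{n\delta_M}$ values
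as $x$ ranges over the sparse sequences with $\|x-y\|_2^2\le nD$. Consequently,
\begin{equation}\label{two}
h(\Lambda_M(X))\le R^S_X(D)+\delta_M,\qquad
\bar H(\Lambda_M(X))\le R^P_X(D)+\delta_M .
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the set of positions of large letters. Put
$e_t=\lfloor x_t\rfloor-\lfloor y_t\rfloor$ on $F$ and $e_t=0$ elsewhere. Given
$y$, the pair $(F,e)$ determines $\Lambda_M(x)$. We have $|F|\le p_Mn$ and
$\|e\|_1\le|F|+\sqrt{|F|nD}$, so there are at most $2^{n\delta_M}$ pairs.

A rate $R$ source code thus yields a set of at most $2^{n(R+\delta_M)}$ words
which contains $\Lambda_M(X^n)$ whenever $X^n$ is sparse and covered. This
proves the second inequality. For the first, clip these words at $L$, apply the
Shannon--McMillan theorem to $[\Lambda_M(X)]_L$, and let $L\to\infty$.
\end{proof}

The next lemma is a form of Kieffer's strong converse \cite{Kieffer1}. A proof
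is included in Appendix~\ref{Appx}.

\begin{lemma}\label{bounded}
If $X$ is ergodic and bounded, then $R^P_X(D)\le R^S_X(D)$.
\end{lemma}

\begin{lemma}\label{lossy}
If $X$ is ergodic and $\Lambda_M(X)$ is regular for all large $M$, then
$R^P_X(D)\le R^S_X(D)$.
\end{lemma}

\begin{proof}
Assume $R^S_X(D)<\infty$. Fix $\delta>0$ and a large $M$, and let
$W=\Lambda_M(X)$. By (\ref{two}), $h(W)<\infty$. Choose $L>M$ so that
$\Pr(|\lfloor X_1\rfloor|\ge L)<\delta$ and so that $V=[W]_L$ has
$h(V)>h(W)-\delta$. We describe $X^n$ in three stages, each of which succeeds
w.h.p.

First, clipping does not increase distances, so
$R^S_{[X]_L}(D)\le R^S_X(D)$. By Lemma~\ref{bounded}, rate $R^S_X(D)+\delta$
suffices to specify a $y$ with $\|[X^n]_L-y\|_2^2\le nD$.

Second, $V^n=\Lambda_M([X^n]_L)$, and clipping preserves sparseness. By
Lemma~\ref{large}, a further rate $\delta_M$ specifies $V^n$.

Third, by regularity, $W^n$ lies w.h.p.\ in a set of at most
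$2^{n(h(V)+\delta)}$ words. At most $2^{n(h(V)-\delta)}$ words $v$ are the
clipping of more than $2^{2\delta n}$ members of this set. By the
Shannon--McMillan theorem, w.h.p.\ $V^n$ is not such a word. So a further rate
$2\delta$ specifies $W^n$.

Reproduce $X_t$ by $W_t$ if $|W_t|\ge L$, and by $y_t$ otherwise. The first
case has error below $1$ and occurs at most $\delta n$ times w.h.p. In the
second case $X_t=[X_t]_L$. Hence
\[
R^P_X(D+\delta)\le R^S_X(D)+\delta_M+3\delta .
\]
Apply (\ref{cont}), and let $\delta\to0$ and $M\to\infty$.
\end{proof}

\section{Generalization to real-valued sources}\label{Pos}

\begin{thm}\label{positive}
Let $X$ be a stationary, ergodic, real-valued source, and let $\mathbb A$
directly communicate $X$ within squared-error distortion $D>0$.
\begin{enumerate}
\item[(a)] If $X$ is $\beta$-mixing, or if $E\log(1+|X_1|)<\infty$, then rates
below $R^P_X(D)$ are reliably achievable over $\mathbb A$.
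\item[(b)] If $\alpha(\tau)=O(2^{-\kappa\tau})$ with $\kappa>0$, then rates
below $\min\{R^P_X(D),2\kappa\}$ are reliably achievable over $\mathbb A$.
\end{enumerate}
In both cases, the codes can be taken to be source-distributed.
\end{thm}

\begin{proof}
By Lemma~\ref{coding}, it is enough to bound $R^S_X(D)$ from below. Part (a)
follows from Lemmas \ref{easy} and \ref{lossy}.

Part (b) is immediate if $R^S_X(D)\ge2\kappa$. Otherwise, (\ref{two}) gives
$h(\Lambda_M(X))<2\kappa$ for all large $M$. These sources are regular by
Lemma~\ref{main}, and Lemma~\ref{lossy} gives $R^S_X(D)\ge R^P_X(D)$.
\end{proof}

\section{A Markov source built from Ramanujan graphs}\label{Con}

Two features of the construction have precedents. Markov chains which are
$\rho$-mixing but not $\beta$-mixing go back to Rosenblatt \cite{Rosenblatt}.
Reading a persistent random string at random addresses is the idea behind
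D\k{e}bowski's Santa Fe processes \cite{Debowski}.

\subsection{The moves}

We use the following theorem of Marcus, Spielman and Srivastava \cite{MSS}.
For each $\Delta\ge3$, there are $\Delta$-regular bipartite graphs
$G_0=K_{\Delta,\Delta},G_1,G_2,\ldots$, each a $2$-lift (a two-sheeted cover)
of the one before. In each of them, $\Delta$ and $-\Delta$ are simple
eigenvalues, and all other eigenvalues have modulus at most $2\sqrt{\Delta-1}$.

Give $\mathbb K=\{0,1\}^{\mathbb N}$ the uniform measure.

\begin{lemma}\label{moves}
For each integer $b\ge3$, there is a list of $2^{2b}$ maps of $\mathbb K$ to
itself, called moves, with the following properties. For every $i\ge b$, a move
acts on the first $i$ digits by a permutation of $\{0,1\}^i$. The operator
$\Gamma$ which averages a function over the moves has norm at most $2^{2-b}$ on
the mean-zero functions in $L^2(\mathbb K)$.
\end{lemma}

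\begin{proof}
Take $\Delta=2^b$. Label the left vertices of $G_i$ by $\{0,1\}^{b+i}$ so that
the covering map deletes the last digit. Split the edges of $G_0$ into $\Delta$
perfect matchings. These lift to perfect matchings of every $G_i$. Following
one matching and then another permutes the left vertices and commutes with the
covering maps. Each of the $\Delta^2$ ordered pairs of matchings thus defines a
move.

On functions of the first $b+i$ digits, $\Gamma$ is $\Delta^{-2}$ times the
square of the adjacency matrix of $G_i$, restricted to the left side. A
mean-zero function on the left side is orthogonal to the eigenvectors for
$\pm\Delta$. So the norm is at most $4(\Delta-1)/\Delta^2<2^{2-b}$ on such
functions. As $i$ varies, they are dense among mean-zero functions.
\end{proof}

\subsection{The clock}

Fix $\kappa,\epsilon>0$. Let $m=\lfloor(b-2)/\kappa\rfloor$, and take $b$ so
large that $m\ge1$ and $2b/m<2\kappa+\epsilon/4$. We want about one move in
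every $m$ steps. A periodic schedule would not be mixing, so we use a clock
with finite memory.

Let $0<\eta<1$, and let $\ell$ be a positive multiple of $m$. At each time,
independently, the clock is reset with probability $\eta$, and then $a_t=0$.
Otherwise $a_t=\min\{a_{t-1}+1,\ell\}$. The clock \emph{ticks} at time $t$ if
$m$ divides $a_t$. Any $m$ consecutive times contain a tick. Also, $a_t$
depends only on the resets at times $t-\ell+1,\ldots,t$.

The stationary probability $\pi$ of a tick satisfies
\[
\pi\le\frac{\eta}{1-(1-\eta)^m}+(1-\eta)^\ell .
\]
The first term tends to $1/m$ as $\eta\to0$. With $H_2$ denoting binary
entropy, choose $\eta$ small and then $\ell$ large so that
\begin{equation}\label{budget}
2b\pi+H_2(\eta)<2\kappa+\epsilon/4 .
\end{equation}

At a tick, $K_t\in\mathbb K$ is obtained from $K_{t-1}$ by an independent,
uniformly chosen move. At other times $K_t=K_{t-1}$. Moves preserve the uniform
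measure. Hence $(a_t,K_t)$ has a stationary version in which $K_0$ is uniform
and independent of $a_0$, and we use this version.

\subsection{The source}

Let $Q_t=(S_t,O_t)$ be i.i.d.\ \emph{queries}, independent of the clock and the
walk. A query has an integer size $S_t\ge0$ and an integer offset $O_t\ge b$.
Its \emph{window} is $(O_t,O_t+S_t]$, and its \emph{answer} is the string of
digits of $K_t$ in this window. The \emph{empty} query is $(0,b)$.

Let $Z_t$ be the integer whose binary expansion is $1$ followed by the answer.
Fix a Borel injection $\varphi$ of $\{0,\ldots,\ell\}\times\mathbb K$ into
$[0,\min\{1,\sqrt D\})$, and put
\[
X_t=Z_t+\varphi(a_t,K_t).
\]
Then $\lfloor X_t\rfloor=Z_t$, $(X_t-Z_t)^2\le D$ and
$2^{S_t}\le X_t<2^{S_t+1}$.

The \emph{script} of length $n$ consists of $a_0$ and the resets, moves and
queries at times $1,\ldots,n$. It is independent of $K_0$.

\begin{lemma}\label{source}
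Suppose that $H(Q_1)<\epsilon/4$.
\begin{enumerate}
\item[(i)] $X$ is a stationary Markov chain with
$\rho(\tau)=O(2^{-\kappa\tau})$.
\item[(ii)] The script lies w.h.p.\ in a fixed set of size at most
$2^{n(2\kappa+\epsilon/2)}$. For $1\le t\le n$, the script and the first
$O_t+S_t$ digits of $K_0$ determine $Z_t$.
\item[(iii)] Given the script, the answers to any of its queries with pairwise
disjoint windows are independent and uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The letter $X_t$ determines $(a_t,K_t)$, and $X_{t+1}$ is a function of
this pair and of fresh randomness. So $X$ is Markov. Moreover, $\rho(\tau)$ is
at most the norm of $\Pi^\tau$ on mean-zero functions, where $\Pi$ is the
transition operator of $(a_t,K_t)$.

Write a mean-zero function as $f(a,k)=f_0(a)+f_1(a,k)$, where each
$f_1(a,\cdot)$ has mean zero. For $\tau\ge\ell$, we have $\Pi^\tau f_0=0$. If
$N$ is the number of ticks at times $1,\ldots,\tau$, then
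\[
\Pi^\tau f_1(a,\cdot)=E\big[\Gamma^Nf_1(a_\tau,\cdot)\mid a_0=a\big].
\]
Since $N\ge\lfloor\tau/m\rfloor$, Jensen's inequality and Lemma~\ref{moves}
give $\|\Pi^\tau f\|_2\le2^{-(b-2)\lfloor\tau/m\rfloor}\|f\|_2$. Finally,
$(b-2)/m\ge\kappa$.

(ii) For any $\delta>0$, there are w.h.p.\ at most $(\pi+\delta)n$ moves, and
each takes $2b$ bits. By the law of large numbers, the resets and queries can
be described w.h.p.\ at rate $H_2(\eta)+H(Q_1)+\delta$. Now use (\ref{budget}).
The second assertion holds because moves act on prefixes.

(iii) Fix the script, and order the queries by offset. Consider one at time $t$
with window $(o,o+s]$, and condition on the first $o$ digits of $K_0$. This
fixes the answers with smaller offsets, and the first $o$ digits of $K_t$. The
map from $K_0$ to $K_t$ permutes the prefixes of length $o+s$. So the answer is
a bijective function of digits $o+1,\ldots,o+s$ of $K_0$, and is uniform.
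\end{proof}

\section{The rate $2\kappa$ cannot be improved}\label{Neg}

\begin{thm}\label{negative}
Let $D,\kappa,\epsilon,R\in(0,\infty)$. Let $g:[0,\infty)\to[0,\infty)$ be
non-decreasing, with $g(x)=o(\log x)$ as $x\to\infty$. There is a stationary,
real-valued Markov chain $X$ with
\[
4\alpha(\tau)\le\rho(\tau)=O(2^{-\kappa\tau}),\qquad Eg(|X_1|)<\infty,\qquad
R\le R^P_X(D)<\infty,
\]
and there is a single deterministic channel of capacity at most
$2\kappa+\epsilon$ which directly communicates $X$ within distortion $D$.
\end{thm}

\begin{proof}
\emph{The queries.} Choose integers $u_1<u_2<\cdots$, and put $v_k=2^ku_k$, so
that
\[
u_1\ge b,\qquad u_{k+1}\ge v_k^6,\qquad
g(2^{s+1})\le2^{-k}s\ \text{ for all }s\ge u_k .
\]
The queries of \emph{epoch} $k$ have the $k$ sizes
$s=u_k,2u_k,\ldots,2^{k-1}u_k$. Size $s$ has probability $R/(ks)$. Given such a
size, the offset is uniform on the $v_k^3$ numbers $v_k,2v_k,\ldots,v_k^4$. The
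windows of epoch $k$ therefore lie in $[1,2v_k^4]$, and two of them with
different offsets are disjoint. The remaining probability goes to the empty
query.

Epoch $k$ has total probability at most $2R/u_k$. Each of its queries has
probability at least $Rv_k^{-5}\ge Ru_k^{-10}$. So, for large $u_1$, it
contributes at most $(2R/u_k)\log(u_k^{10}/R)$ to $H(Q_1)$. The sums of both
bounds over $k$ tend to $0$ as $u_1\to\infty$. Take $u_1$ so large that the law
is well defined and $H(Q_1)<\epsilon/4$. Lemma~\ref{source} then applies. Also,
\[
Eg(|X_1|)\le g(2)+R\sum_k2^{-k}<\infty .
\]

Let $T_{k,n}$ be the total size of the queries of epoch $k$ at times
$1,\ldots,n$. The probability that one of them has size greater than $n$ is at
most $2R/k$. The sum of those sizes which are at most $n$ has mean at most $Rn$
and variance at most $2Rn^2/k$. For $n\ge v_k$, this sum is $T_{k,n}$ and its
mean is $Rn$. By Chebyshev's inequality, for each $\delta>0$ and as
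$k\to\infty$,
\begin{equation}\label{wlln}
\sup_n\Pr\big(T_{k,n}>(R+\delta)n\big)\to0,\qquad
\Pr\big(T_{k,v_k}<(R-\delta)v_k\big)\to0 .
\end{equation}
Finally,
\begin{equation}\label{later}
\Pr(\text{an epoch later than $k$ occurs at one of the times }
1,\ldots,v_k^5)\le4R/v_k .
\end{equation}

\emph{The source needs rate $R$.} Fix $M\ge0$ and $\delta>0$. Let $n=v_k$, with
$k\to\infty$. Two queries of epoch $k$ share an offset with probability at most
$1/v_k$. So, by (\ref{wlln}), w.h.p.\ these queries have disjoint windows of
total size at least $(R-\delta)n$. Once $2^{u_k}>M$, their answers can be read
from $\Lambda_M(X^n)$. By Lemma~\ref{source}(iii), given such a script, no
value of $\Lambda_M(X^n)$ has probability above $2^{-(R-\delta)n}$. Hence, at
these block-lengths, sets of at most $2^{(R-2\delta)n}$ values have probability
tending to $0$. Thus $\bar H(\Lambda_M(X))\ge R$ for every $M$, and
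(\ref{two}) gives $R^P_X(D)\ge R$.

\emph{A finite rate is enough.} Let $v_{k-1}^5<n\le v_k^5$. By (\ref{later})
and Lemma~\ref{source}(ii), w.h.p.\ $Z^n$ is determined by the script, the
first $2v_{k-1}^4=o(n)$ digits of $K_0$, and the answers of epoch $k$. By
(\ref{wlln}), these answers have total length at most $(R+\delta)n$ w.h.p.
Since $\|X^n-Z^n\|_2^2\le nD$, we get $R^P_X(D)\le R+2\kappa+\epsilon$.

\emph{The channel.} Let $n=v_k^5$. Now $2v_k^4=o(n)$ as well, so w.h.p.\ $Z^n$
is determined by the script and the first $o(n)$ digits of $K_0$ alone. There
are therefore non-empty sets $\mathbb B_n$ of size at most
$2^{n(2\kappa+\epsilon)}$ which contain $Z^n$ w.h.p.\ along these
block-lengths.

For such $n$, let $c^n$ output $\lfloor x^n\rfloor$ if this lies in
$\mathbb B_n$, and a fixed element of $\mathbb B_n$ otherwise. For all other
$n$, let it output $\lfloor x^n\rfloor$. This channel directly communicates $X$
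within distortion $D$.

At $n=v_k^5$, for each value of the shared randomness, a decoder can return at
most $|\mathbb B_n|$ messages. A rate $R'$ code thus has average probability of
success at most $|\mathbb B_n|2^{-\lfloor nR'\rfloor}$. This tends to $0$ if
$R'>2\kappa+\epsilon$.
\end{proof}

\begin{cor}\label{exact}
Fix $D,\kappa,R\in(0,\infty)$. Consider all stationary, real-valued sources
with $\alpha(\tau)=O(2^{-\kappa\tau})$ and $R\le R^P_X(D)<\infty$, and all sets
of channels which directly communicate such a source within distortion $D$. The
infimum of the capacities of these sets is $\min\{R,2\kappa\}$.
\end{cor}

\begin{proof}
Theorem~\ref{positive}(b) gives the lower bound, and Theorem~\ref{negative}
gives the upper bound $2\kappa$. For the upper bound $R$, take an i.i.d.\
Gaussian source of variance $2^{2R}D$, which has $R^P_X(D)=R$. Use a source
code of rate slightly above $R$ as the channel.
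\end{proof}

The channel in Theorem~\ref{negative} is narrow only along a sparse sequence of
block-lengths. This is enough, because capacity is defined, here and in
\cite{PartII}, through all large block-lengths. For source-distributed codes,
the same limit $2\kappa$ can be enforced at every large block-length, and by a
memoryless channel. In this variant $R^P_X(D)=\infty$.

\begin{thm}\label{every}
Let $D,\kappa,\epsilon\in(0,\infty)$. There is a stationary, real-valued Markov
chain $X$ with $\rho(\tau)=O(2^{-\kappa\tau})$ which the memoryless channel
$x\mapsto\lfloor x\rfloor$ directly communicates within distortion $D$, and for
which the following hold.
\begin{enumerate}
\item[(i)] Every source code of finite rate has
$\liminf_n\Pr(X^n\text{ is not covered})>0$.
\item[(ii)] For every source-distributed code of rate above $2\kappa+\epsilon$,
the average error probability over this channel has positive lower limit.
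\end{enumerate}
\end{thm}

\begin{proof}
For $i\ge i_0$, give the query $(2^i,b)$ probability $2^{-i}$. Give the
remaining probability to the empty query. Take $i_0$ so large that
$H(Q_1)<\epsilon/4$. For large $x$, we have $1/x\le\Pr(S_1>x)\le2/x$.

(i) Given a code of rate $R$, fix $M=1$ and put $r=R+\delta_M+1$. For large
$n$, with probability at least $1-e^{-1/r}$, some query in the script has size
greater than $rn$. Given such a script, no value of $\Lambda_M(X^n)$ has
probability above $2^{-rn}$, by Lemma~\ref{source}(iii). By Lemma~\ref{large},
the sparse covered sequences account for at most $2^{(r-1)n}$ values. So $X^n$
is not covered with probability at least $1-e^{-1/r}-o(1)$.

(ii) With probability at least $e^{-8/\epsilon}-o(1)$, every query in the
script has size at most $\epsilon n/4$. By Lemma~\ref{source}(ii), there are
then sets $\mathbb B_n$ of size at most $2^{n(2\kappa+\epsilon)}$ with
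$\Pr(Z^n\in\mathbb B_n)\ge e^{-8/\epsilon}-o(1)$. Under a source-distributed
code of rate $R>2\kappa+\epsilon$, the channel output has the law of $Z^n$. The
probability that it lies in $\mathbb B_n$ and is decoded correctly is at most
$|\mathbb B_n|2^{-\lfloor nR\rfloor}$, which tends to $0$. So the error
probability is at least $e^{-8/\epsilon}-o(1)$.
\end{proof}

\section{Application to Markov chains and to the Shannon--McMillan theorem}
\label{App}

The main application in \cite{PartII} is to Markov chains on finite sets. A
stationary, irreducible, aperiodic chain on a countable subset of $\mathbb R$
is $\beta$-mixing \cite[Theorem 3.2]{Bradley}. So Theorem~\ref{positive}(a)
applies to it, whatever its tails. For a general stationary chain on
$\mathbb R$, suppose that the $\tau$-step transition operator has norm
$O(\theta^\tau)$ on mean-zero square-integrable functions, where $0<\theta<1$.
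Then rates below $\min\{R^P_X(D),2\log(1/\theta)\}$ are achievable, and
Theorem~\ref{negative} shows that the second term cannot be increased.

The same threshold governs equipartition when a single letter may have infinite
entropy.

\begin{cor}\label{aep}
Let $W$ be a stationary, integer-valued source with
$\alpha(\tau)=O(2^{-\kappa\tau})$ and $h(W)<2\kappa$. Then
$\imath(W^n)/n\to h(W)$ in probability. For all $\kappa,\epsilon>0$, this
becomes false if the entropy assumption is relaxed to
$h(W)\le2\kappa+\epsilon$.
\end{cor}

\begin{proof}
By Lemma~\ref{main}, $W^n$ lies w.h.p.\ in a set of at most
$2^{n(h(W)+\delta)}$ words. The words in this set with
$\imath>n(h(W)+2\delta)$ have total probability at most $2^{-\delta n}$. For
the lower bound, note that a word is no more probable than its clipping, and
apply the Shannon--McMillan theorem to $[W]_L$ with $L$ large.

For the last assertion, take $Z=\Lambda_0(X)$ from Theorem~\ref{negative}, with
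$R>2\kappa+\epsilon$. The sets $\mathbb B_n$ in that proof, clipped at each
$L$, show that $h(Z)\le2\kappa+\epsilon$. Convergence would give
$\bar H(Z)\le h(Z)$, whereas $\bar H(Z)\ge R$.
\end{proof}

\section{Discussion}

The examples do not contradict \cite{PartII}, where the alphabet is finite. For
finite alphabets, ergodicity alone is enough, by Kieffer's strong converse and
the argument of Lemma~\ref{coding}. Mixing matters only for very heavy tails:
by Theorem~\ref{positive}(a), every ergodic counterexample under squared error
has $E\log(1+|X_1|)=\infty$. The function $g$ in Theorem~\ref{negative} shows
that no moment of smaller order can replace this one, even for exponentially
mixing Markov chains.

The proof in \cite{PartII} passes through the information rate-distortion
functions of blocks of length $T$, and lets $T\to\infty$. This route cannot give
Theorem~\ref{positive}. If $H(\lfloor X_1\rfloor)=\infty$, all these functions
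are infinite, because a finite mean-square error leaves only finite conditional
entropy. Yet $R^P_X(D)$ may be finite, even under $\beta$-mixing. For instance,
draw $s\ge1$ with probability proportional to $s^{-3}$, emit one uniformly
chosen $s$-bit integer $s$ times, and repeat. The stationary version is a
function of an irreducible, aperiodic, countable-state chain. It has
$H(X_1)=\infty$, while each run of length $s$ is described in $O(s)$ bits.

\section{Future research directions}\label{Fut}

\begin{itemize}
\item Decide whether Theorem~\ref{positive} holds for every measurable additive
distortion on a standard Borel alphabet. The present proof uses the geometry of
squared error in (\ref{cont}) and in Section~\ref{Lossy}.
\item Decide whether Corollary~\ref{aep} holds at the boundary $h(W)=2\kappa$.
\item Find the corresponding threshold for sources in continuous time.
\end{itemize}

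\appendix

\section{Proofs of Lemmas \ref{cond}, \ref{easy} and \ref{bounded}}
\label{Appx}

\begin{proof}[Proof of Lemma \ref{cond}]
By monotone convergence, and since conditioning reduces entropy,
\[
H(W_1\mid\mathrm{past})=\sup_LH([W_1]_L\mid\mathrm{past})
\le\sup_LH\big([W_1]_L\mid([W_t]_L)_{t\le0}\big)=h(W).
\]
By the chain rule, $-\log P(W_1^n\mid\mathrm{past})$ is an ergodic sum of the
integrable function $-\log P(W_1\mid\mathrm{past})$, whose mean is less than
$r$. The ergodic theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{easy}]
Assume $h(W)<\infty$, since otherwise there is nothing to prove.

Suppose that $W$ is $\beta$-mixing. Take $r>h(W)$ and
$\tau=\lceil\sqrt n\rceil$. For each past, let $\mathbb S$ be the set of values
of $W_{\tau+1}^{\tau+n}$ with conditional probability at least $2^{-rn}$. Then
$|\mathbb S|\le2^{rn}$, and $W_{\tau+1}^{\tau+n}\in\mathbb S$ w.h.p.\ by
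Lemma~\ref{cond}. Making the block independent of the past changes the
probability of this event by at most $\beta(\tau)$, which tends to $0$. So, for
each $n$, some fixed past gives a set $\mathbb S$ with
$\Pr(W^n\in\mathbb S)\ge1-o(1)$. Thus $\bar H(W)\le r$.

Suppose that $E\log(1+|W_1|)<\infty$. Comparison with the distribution
proportional to $(1+|w|)^{-2}$ shows that $H(W_1)<\infty$. Hence
$H(\Lambda_M(W_1))\to0$ as $M\to\infty$. The ergodic theorem, applied to the
sum of the single-letter informations, gives
$\bar H(\Lambda_M(W))\le H(\Lambda_M(W_1))$. Now use (\ref{split}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{bounded}]
We use the packing argument of Ornstein and Weiss \cite{OW}. Let $|X_t|\le L$.
Take a rate $R$ code $\langle\mathbb B_n\rangle$ with
$\limsup_n\Pr(\mathbb B_n\text{ covers }X^n)>0$. Call an interval $I$
\emph{coded} if $\mathbb B_{|I|}$ covers $(X_t)_{t\in I}$. With positive
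probability, infinitely many coded intervals start at time $1$. By ergodicity,
almost surely there is some $t\ge1$ at which infinitely many start.

Fix $0<\delta<1$. Call a time $u$ \emph{good} if, for some $k$ with
$1/\delta\le k\le N$, the interval $[u,u+k)$ ends with a coded interval of
length at least $(1-\delta)k$. By the previous paragraph, $N$ can be chosen so
that a time is good with probability above $1-\delta$. Then w.h.p.\ at most
$\delta n$ of the times $1,\ldots,n$ are not good.

Scan $[1,n]$ from the left. At a good time $u\le n-N$, select such a coded
interval and jump to $u+k$. At any other time, advance by one. At most
$\delta n$ intervals are selected, and w.h.p.\ at most
$2\delta n+N\le3\delta n$ letters lie outside them. Reproduce the selected
intervals by their codewords and the other letters by $0$.

The end points can be chosen in at most $2^{2n\sigma(\delta)}$ ways, and then
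the codewords in at most $2^{nR}$ ways. So
$R^P_X(D+3\delta L^2)\le R+2\sigma(\delta)$. Apply (\ref{cont}) and let
$\delta\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PartI} M. Agarwal, S. Mitter and A. Sahai, Layered black-box,
behavioral interconnection perspective and applications to problems in
communications, Part I: i.i.d.\ sources, \emph{Commun. Inf. Syst.} 17 (2017),
no.~4, 193--217.

\bibitem{PartII} M. Agarwal, S. Mitter and A. Sahai, Layered black-box,
behavioral interconnection perspective and applications to problems in
communications, Part II: stationary sources satisfying $\psi$-mixing criterion,
\emph{Commun. Inf. Syst.} 17 (2017), no.~4; arXiv:1703.05348.

\bibitem{ASM} M. Agarwal, A. Sahai and S. Mitter, Coding into a source: a
direct inverse rate-distortion theorem, arXiv:cs/0610142, 2006.

\bibitem{Bradley83} R. C. Bradley, Approximation theorems for strongly mixing
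random variables, \emph{Michigan Math. J.} 30 (1983), 69--81.

\bibitem{Bradley} R. C. Bradley, Basic properties of strong mixing conditions.
A survey and some open questions, \emph{Probab. Surv.} 2 (2005), 107--144.

\bibitem{Debowski} {\L}. D\k{e}bowski, Mixing, ergodic, and nonergodic
processes with rapidly growing information between blocks, \emph{IEEE Trans.
Inform. Theory} 58 (2012), 3392--3401.

\bibitem{Kieffer1} J. C. Kieffer, Strong converses in source coding relative to
a fidelity criterion, \emph{IEEE Trans. Inform. Theory} 37 (1991), 257--262.

\bibitem{Kieffer2} J. C. Kieffer, Sample converses in source coding theory,
\emph{IEEE Trans. Inform. Theory} 37 (1991), 263--268.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing
families I: bipartite Ramanujan graphs of all degrees, \emph{Ann. of Math.} 182
(2015), 307--325.

\bibitem{Nilli} A. Nilli, On the second eigenvalue of a graph, \emph{Discrete
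Math.} 91 (1991), 207--210.

\bibitem{OW} D. Ornstein and B. Weiss, The Shannon--McMillan--Breiman theorem
for a class of amenable groups, \emph{Israel J. Math.} 44 (1983), 53--60.

\bibitem{Pitskel} B. S. Pitskel', Nonuniform distribution of entropy for
processes with a countable set of states, \emph{Probl. Peredachi Inf.} 12
(1976), 98--103.

\bibitem{Rogers} C. A. Rogers, Covering a sphere with spheres,
\emph{Mathematika} 10 (1963), 157--164.

\bibitem{Rosenblatt} M. Rosenblatt, \emph{Markov Processes: Structure and
Asymptotic Behavior}, Springer, 1971.

\bibitem{VVS} S. Vembu, S. Verd\'u and Y. Steinberg, The source-channel
separation theorem revisited, \emph{IEEE Trans. Inform. Theory} 41 (1995),
44--54.

\end{thebibliography}

\end{document}
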